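\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Mean motion along convex curves\\ and the zeros of the switching function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The switching function of a controllable single-input linear system of dimension~$n$ is an exponential polynomial of order~$n$. We prove two non-asymptotic bounds on its zeros. First, an exponential polynomial of order~$n$ with arbitrary complex exponents has at most $n-1+V/\pi$ zeros in a compact convex subset of the plane, where~$V$ is the mixed area of this set and the convex hull of the conjugated exponents. For every~$n$ and every such set, some exponential polynomial attains equality. For a disc, the second term is exactly P\'olya's asymptotic count. The proof rests on a finite-time mean motion inequality along convex curves. Second, suppose that the system matrix has no real eigenvalues, and let $\omega_1\le\dots\le\omega_{n/2}$ be the positive imaginary parts of its eigenvalues. Then every time-optimal control of duration~$T$ switches more than $\omega_1T/\pi-2\sum_k\omega_1/\omega_k$ times. If the real parts of the eigenvalues are unrestricted, the subtracted term is optimal within a factor of two for every list of frequencies.
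\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ and $b\in\R^n$ form a controllable pair, and consider
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad |u(t)|\le 1 .
\end{equation}
By the maximum principle, a control that transfers one given state to another in the least time~$T$ has the form $u(t)=\sign(m(t))$, where
\begin{equation}\label{eq:m}
m(t)=p^\top e^{-At}b,\qquad p\in\R^n\setminus\{0\},
\end{equation}
is the switching function. Let $N(T)$ be the number of sign changes of~$m$ in $(0,T)$, that is, the number of switchings of~$u$.

For a real spectrum one has the classical bound $N(T)\le n-1$ \cite[Theorem~6-8]{athans}. Dalin, Ovseevich and Margaliot~\cite{dom} treated a purely imaginary spectrum. They wrote~$m$ as the real part of a sum of rotating vectors, and deduced from Weyl's solution of the mean motion problem~\cite{weyl} that, generically, $N(T)$ grows at least linearly as $T\to\infty$. In~\cite{dom2} they allow a general spectrum, under conditions on the dominant modes. These results describe the limit $T\to\infty$ for a fixed~$p$. A given control problem has a finite~$T$ and an unknown~$p$, so one would like bounds that hold for all~$T$ and all~$p$.

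It is natural to count the complex zeros of~$m$ as well. As the target state moves, pairs of switchings are created when conjugate zeros meet on the real axis. Moreover, by the argument principle, the rotation along a closed curve in the complex time plane counts zeros exactly.

Counting the zeros of an exponential polynomial is an old problem; see the surveys~\cite{hitw,ny}. P\'olya~\cite{polya} found that the number of zeros in a disc with a fixed center and radius $R\to\infty$ is asymptotic to $R/(2\pi)$ times the perimeter of the convex hull of the exponents. Bounds that are uniform in the coefficients and in the center came later. If the order is~$n$ and the exponents have modulus at most~$\rho$, then Tijdeman~\cite{tijdeman} proved the bound $3(n-1)+4R\rho$, and Voorhoeve~\cite{voorhoeve} improved it to $2(n-1)+4R\rho/\pi$. Voorhoeve's method is sharp on a line segment. For a convex set, Khovanskii and Yakovenko~\cite{ky} obtained the optimal constant term $n-1$. Their second term, however, involves the length of a shortest path through all the exponents, which can have order $\rho\sqrt n$. To our knowledge, no earlier bound has both P\'olya's main term and the constant term $n-1$, or even a constant term of order~$n$.

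The contributions of this paper are as follows.
\begin{itemize}
\item We prove a finite-time mean motion inequality along polygonal paths that turn to the left, for arbitrary complex exponents. Its error depends on the order and the total turning angle, and not on the number of edges (Proposition~\ref{prop:motion}).
\item We deduce a sharp bound on the number of zeros in any compact convex set: $n-1$ plus a mixed area divided by~$\pi$ (Theorem~\ref{thm:convex}). In particular, P\'olya's asymptotic count is never exceeded by more than $n-1$, on any disc. This applies to every switching function of~\eqref{eq:sys}.
\item For~$A$ without real eigenvalues, we prove a linear lower bound on $N(T)$ for every~$p$ and every~$T$ (Theorem~\ref{thm:lower}). Resonances, damping and Jordan blocks are allowed. The additive error is less than $2\sum_k\omega_1/\omega_k$, so it can stay bounded as the dimension grows. No error smaller than half of this is valid for all real parts (Proposition~\ref{prop:sharp}).
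\end{itemize}

Section~\ref{sec:prelim} collects the tools. One of them, a known property of Hurwitz polynomials, is proved in the Appendix. Section~\ref{sec:main} contains the main results and their proofs, and Section~\ref{sec:disc} discusses what remains open.

Throughout, $\zeta$ is a complex time variable and $D=d/d\zeta$. Zeros are counted with multiplicity. The convex hull of a set is denoted by $\conv$, and the perimeter of a convex set by $\per$; the perimeter of a segment is twice its length. For nonzero $v,w\in\C$, $\angle(v,w)\in[0,\pi]$ is the unoriented angle between them. It satisfies the triangle inequality. For a real vector~$y$, $\var(y)$ is the number of sign changes in~$y$ after its zero entries are deleted.

\section{Preliminaries}\label{sec:prelim}
This section recalls the facts on switching functions, mean motion, mixed areas and sign changes that are used below.

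\subsection{Switching functions and exponential polynomials}
Fix $\mu_1,\dots,\mu_n\in\C$, with repetitions allowed. An \emph{exponential polynomial of order~$n$} with these exponents is an entire function $z\not\equiv0$ such that
\begin{equation}\label{eq:ode}
(D-\mu_1)\cdots(D-\mu_n)z=0 .
\end{equation}
We do not require every exponent to occur in~$z$.

By the Cayley--Hamilton theorem, the function~\eqref{eq:m} satisfies~\eqref{eq:ode} with the eigenvalues of~$-A$ as exponents. Controllability makes the linear map $p\mapsto m$ injective. Comparing dimensions shows that the switching functions are exactly the nonzero real solutions of~\eqref{eq:ode}.

Every switching function defines a time-optimal control on every interval $[0,T]$. Indeed, $u=\sign(m)$ steers
\[
x_0:=-\int_0^Te^{-At}bu(t)\,dt
\]
to the origin in time~$T$. If an admissible control~$v$ did so in time $T'<T$, then
\[
\int_0^{T'}mv\,dt=-p^\top x_0=\int_0^T|m|\,dt ,
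\]
which is impossible since the zeros of~$m$ are isolated.

\subsection{Mean motion along a path}
Weyl~\cite{weyl} showed that a sum of vectors rotating at rationally independent frequencies has an asymptotic angular velocity, and that it is a weighted average of these frequencies. In particular, it does not exceed the largest frequency. We need a counterpart of this for a finite path in the complex time plane.

Let~$\gamma$ be an oriented polygonal path with edge vectors $v_1,\dots,v_r\in\C\setminus\{0\}$. Along the $j$th edge, the argument of $e^{\mu\zeta}$ changes by $\imag(\mu v_j)$. Following the fastest mode on each edge gives the total rotation
\begin{equation}\label{eq:W}
W(\gamma):=\sum_{j=1}^r\max_{1\le k\le n}\imag(\mu_kv_j).
\end{equation}
If~$z$ has no zero on~$\gamma$, let $\Delta_\gamma\arg z$ be the increment of a continuous branch of its argument along~$\gamma$.

\begin{problem}[finite-time mean motion]\label{prob:motion}
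Bound $\Delta_\gamma\arg z-W(\gamma)$ from above, uniformly in the exponents and the coefficients of~$z$.
\end{problem}

For a single edge, Voorhoeve's Rolle theorem for complex-valued functions~\cite{voorhoeve} gives
\begin{equation}\label{eq:voor}
\Delta_\gamma\arg z\le W(\gamma)+(n-1)\pi .
\end{equation}
Applying this edge by edge yields the error $r(n-1)\pi$, which diverges when the polygon approaches a smooth curve.

\begin{example}
Let $z(\zeta)=\zeta^{n-1}$. All the exponents vanish, so $W(\gamma)=0$. Along a long segment passing from left to right just below the origin, the argument grows by almost $(n-1)\pi$. Counterclockwise along a convex polygon around the origin, it grows by $2(n-1)\pi$.
\end{example}

\subsection{Mixed area}
The mixed area $V(C,K)$ of nonempty compact convex sets $C,K\subset\C$ is defined by
\[
\area(C+sK)=\area(C)+2sV(C,K)+s^2\area(K)
\]
for $s\ge0$. It is translation invariant and continuous in the Hausdorff metric. If~$C$ is a polygon with side lengths~$l_j$ and outer unit normals~$\nu_j$, then $2V(C,K)=\sum_jl_j\max_{w\in K}\real(\bar w\nu_j)$. If~$C$ is a disc of radius~$R$, then $2V(C,K)=R\per(K)$. For these facts see \cite[Chapter~5]{schneider}.

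From now on,
\begin{equation}\label{eq:K}
K:=\conv\{\bar\mu_1,\dots,\bar\mu_n\}.
\end{equation}
If the boundary $\partial C$ of a convex polygon is traversed counterclockwise, with edge vectors~$v_j$, then $l_j\nu_j=-iv_j$. Hence
\begin{equation}\label{eq:WV}
W(\partial C)=2V(C,K).
\end{equation}
This also holds for a segment, regarded as a polygon with two edges.

\subsection{Hurwitz polynomials and sign changes}
The next statement is the variation diminishing form of the total nonnegativity of Hurwitz matrices, due to Asner~\cite{asner} and Kemperman~\cite{kemperman}.

\begin{proposition}\label{prop:hurwitz}
Let $q(x)=\sum_{j=0}^Lq_jx^j$ be a real polynomial with $q_L>0$ and all its zeros in $\real x\le0$. Given real numbers $y_0,\dots,y_{2J+L}$, put
\[
v_i:=\sum_{j=0}^Lq_jy_{2i+j},\qquad i=0,\dots,J .
\]
Then $\var(v)\le\var(y)$.
\end{proposition}

Thus, filtering by~$q$ and keeping every second sample creates no sign changes. A short proof is given in the Appendix.

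\section{Main results}\label{sec:main}
\subsection{The zeros in a convex set}
The first result places no condition on the exponents.

\begin{theorem}\label{thm:convex}
Let~$z$ be an exponential polynomial of order~$n$ with exponents $\mu_1,\dots,\mu_n\in\C$, and let~$K$ be given by~\eqref{eq:K}. For every nonempty compact convex set $C\subset\C$, the number $Z(C)$ of zeros of~$z$ in~$C$ satisfies
\begin{equation}\label{eq:main}
Z(C)\le n-1+\frac{V(C,K)}{\pi}.
\end{equation}
In particular, this holds for every switching function of the controllable system~\eqref{eq:sys}, with~$K$ the convex hull of the spectrum of~$-A$.
\end{theorem}

The theorem follows from a solution of Problem~\ref{prob:motion} for paths that turn to the left.

\begin{proposition}\label{prop:motion}
Let~$z$ be as in Theorem~\ref{thm:convex}. Let~$\gamma$ be a polygonal path that avoids the zeros of~$z$ and has edge vectors $v_j=|v_j|e^{i\vartheta_j}$, with $\vartheta_1\le\dots\le\vartheta_r$. Then
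\begin{equation}\label{eq:open}
\Delta_\gamma\arg z\le W(\gamma)+(n-1)(\pi+\vartheta_r-\vartheta_1).
\end{equation}
If~$\gamma$ is the counterclockwise boundary of a convex polygon, then
\begin{equation}\label{eq:closed}
\Delta_\gamma\arg z\le W(\gamma)+2\pi(n-1).
\end{equation}
\end{proposition}

The proof uses a bounded Lyapunov function, obtained by applying the factors in~\eqref{eq:ode} in the order of increasing frequency. Step~1 below is Voorhoeve's argument, and the turning term in Step~2 corresponds to the curvature term in~\cite{ky}. The difficulty is that the frequencies depend on the direction of motion, so their order can change $n(n-1)$ times in a full turn. The new point is Step~3: in a left turn, none of these changes increases the Lyapunov function.

\begin{IEEEproof}
We start with two reductions. If a proper sublist of the exponents already annihilates~$z$, we replace the list by it. This does not increase the right-hand sides of~\eqref{eq:open} and~\eqref{eq:closed}. We may therefore assume that
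\[
z_I:=\prod_{j\in I}(D-\mu_j)z\not\equiv0
\]
for every proper subset $I\subset\{1,\dots,n\}$. The zeros of these entire functions form a countable set, so almost every translate of~$\gamma$ avoids all of them. A translation preserves the right-hand sides, and $\Delta_\gamma\arg z$ is continuous under small translations. Hence we may also assume that no~$z_I$ vanishes on~$\gamma$.

Given a point $\zeta\in\gamma$, an angle $\vartheta\in\R$ and an ordering $(\eta_1,\dots,\eta_n)$ of the exponents, define
\begin{equation}\label{eq:G}
G_k:=e^{i(k-1)\vartheta}\Big[\prod_{j<k}(D-\eta_j)z\Big](\zeta)
\end{equation}
for $k=1,\dots,n+1$. Then $G_1=z(\zeta)$, the numbers $G_1,\dots,G_n$ are nonzero, and $G_{n+1}=0$. Let
\[
\Psi:=\sum_{k=1}^{n-1}\angle(G_k,G_{k+1})\in[0,(n-1)\pi].
\]
Write $e^{i\vartheta}\eta_k=\sigma_k+i\lambda_k$ with $\sigma_k,\lambda_k$ real. Call the ordering \emph{admissible} at~$\vartheta$ if $\lambda_1\le\dots\le\lambda_n$. Call it \emph{sorted} at~$\vartheta$ if, in addition, $\sigma_k\le\sigma_{k+1}$ whenever $\lambda_k=\lambda_{k+1}$. As a list of complex numbers, the sorted ordering is unique. Denote the corresponding value of~$\Psi$ by $\Psi^*(\zeta,\vartheta)$. It is $2\pi$-periodic in~$\vartheta$.

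\emph{Step 1: moving along an edge.}
Let $\zeta=\zeta_0+se^{i\vartheta}$ run along an edge, and use the ordering sorted at~$\vartheta$. A prime denotes $d/ds$. By~\eqref{eq:G},
\[
G_k'=(\sigma_k+i\lambda_k)G_k+G_{k+1}.
\]
If~$\theta_k$ is a continuous argument of~$G_k$, it follows that
\[
\theta_k'=\lambda_k+w_k,\qquad w_k:=\imag(G_{k+1}/G_k),
\]
and $w_n=0$. The angle $\psi_k:=\angle(G_k,G_{k+1})$ is the distance from $\theta_{k+1}-\theta_k$ to $2\pi\Z$, so it is Lipschitz in~$s$. Note that~$w_k$ has the sign of $\sin(\theta_{k+1}-\theta_k)$. Hence, where $w_k\ne0$,
\[
\psi_k'=\sign(w_k)\,(\lambda_{k+1}-\lambda_k+w_{k+1}-w_k).
\]
Where $w_k=0$ and~$\psi_k$ is differentiable,
\[
|\psi_k'|\le|\theta_{k+1}'-\theta_k'|=|\lambda_{k+1}-\lambda_k+w_{k+1}|.
\]
Since $\lambda_{k+1}\ge\lambda_k$, both cases give
\[
\psi_k'\le\lambda_{k+1}-\lambda_k+|w_{k+1}|-|w_k| .
\]
Summing over $k=1,\dots,n-1$ yields $\Psi'\le\lambda_n-\lambda_1-|w_1|$. Adding $\theta_1'=\lambda_1+w_1$, we obtain, almost everywhere,
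\begin{equation}\label{eq:edge}
(\arg z+\Psi^*)'\le\lambda_n=\max_k\imag(\mu_ke^{i\vartheta}).
\end{equation}

\emph{Step 2: turning with a fixed ordering.}
Fix~$\zeta$. Call~$\vartheta$ \emph{critical} if $e^{i\vartheta}(\mu_j-\mu_l)$ is real and nonzero for some $j,l$. Every bounded interval contains finitely many critical angles. Let $\alpha<\beta$ be such that the open interval $(\alpha,\beta)$ contains none. Take the ordering sorted at~$\alpha$, keep it fixed, and increase~$\vartheta$ from~$\alpha$ to~$\beta$. Each ratio $G_{k+1}/G_k$ is multiplied by $e^{i(\beta-\alpha)}$, so~$\Psi$ grows by at most $(n-1)(\beta-\alpha)$.

This ordering is still admissible at~$\beta$. Indeed, if $\eta_{k+1}\ne\eta_k$, then $e^{i\vartheta}(\eta_{k+1}-\eta_k)$ has its argument in $[0,\pi)$ at $\vartheta=\alpha$. This argument increases with~$\vartheta$, and cannot reach~$\pi$ before $\vartheta=\beta$.

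\emph{Step 3: sorting.}
Fix~$\zeta$ and $\vartheta=\beta$. An admissible ordering can be brought to the sorted one by finitely many exchanges of neighbors $\eta_k,\eta_{k+1}$ with $\lambda_k=\lambda_{k+1}$ and $\sigma_k>\sigma_{k+1}$. For such a pair,
\[
c:=e^{i\beta}(\eta_k-\eta_{k+1})>0 .
\]
The factors in~\eqref{eq:G} commute, so the exchange affects only $G_{k+1}$. Its new value is
\[
\widetilde G=G_{k+1}+c\,G_k ,
\]
which is nonzero because no~$z_I$ vanishes at~$\zeta$. As~$\widetilde G$ is a positive combination of~$G_k$ and $G_{k+1}$,
\begin{equation}\label{eq:between}
\angle(G_k,\widetilde G)=\angle(G_k,G_{k+1})-\angle(\widetilde G,G_{k+1}).
\end{equation}
This remains true if~$G_k$ and $G_{k+1}$ point in opposite directions, since~$\widetilde G$ then has the direction of one of them. If $k=n-1$, only this term of~$\Psi$ changes. Otherwise one more term changes, and
\[
\angle(\widetilde G,G_{k+2})\le\angle(G_{k+1},G_{k+2})+\angle(\widetilde G,G_{k+1}).
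\]
Adding this to~\eqref{eq:between} shows that the exchange does not increase~$\Psi$.

\emph{Step 4: summing up.}
Split any interval $[\alpha,\beta]$ at the critical angles, and apply Steps~2 and~3 to each piece. This gives
\begin{equation}\label{eq:turn}
\Psi^*(\zeta,\beta)\le\Psi^*(\zeta,\alpha)+(n-1)(\beta-\alpha)
\end{equation}
for all $\zeta\in\gamma$ and $\alpha\le\beta$. Let~$\zeta_-$ and~$\zeta_+$ be the initial and final points of~$\gamma$. Integrating~\eqref{eq:edge} over the edges and using~\eqref{eq:turn} at the intermediate vertices, we get
\begin{align}\label{eq:sum}
\Delta_\gamma\arg z\le{}&W(\gamma)+(n-1)(\vartheta_r-\vartheta_1)\nonumber\\
&+\Psi^*(\zeta_-,\vartheta_1)-\Psi^*(\zeta_+,\vartheta_r).
\end{align}
Since $0\le\Psi^*\le(n-1)\pi$, this proves~\eqref{eq:open}.

For the boundary of a convex polygon we have $\zeta_-=\zeta_+$, and the angles can be chosen with $\vartheta_r\le\vartheta_1+2\pi$. Periodicity and~\eqref{eq:turn} give
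\[
\Psi^*(\zeta_-,\vartheta_1)\le\Psi^*(\zeta_+,\vartheta_r)+(n-1)(\vartheta_1+2\pi-\vartheta_r).
\]
Substituting this in~\eqref{eq:sum} proves~\eqref{eq:closed}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:convex}]
Choose convex polygons~$C_j$ that contain~$C$ in their interiors and converge to~$C$ in the Hausdorff metric. After small translations, we may assume that~$z$ has no zero on $\partial C_j$. The argument principle, \eqref{eq:closed} and~\eqref{eq:WV} give
\[
2\pi Z(C)\le\Delta_{\partial C_j}\arg z\le2V(C_j,K)+2\pi(n-1).
\]
Letting $j\to\infty$ yields~\eqref{eq:main}. The last assertion follows because the spectrum of the real matrix~$-A$ is closed under conjugation.
\end{IEEEproof}

\begin{example}[equality]
Equality in~\eqref{eq:main} occurs for every~$n$ and every~$C$. If $C=\{\zeta_0\}$, take $z=(\zeta-\zeta_0)^{n-1}$. Otherwise, let $\zeta_0,\zeta_1\in C$ be at maximal distance. Fix an integer $L\ge1$, and put
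\[
\mu:=\frac{2\pi iL}{\zeta_1-\zeta_0},\qquad z(\zeta):=\big(e^{\mu(\zeta-\zeta_0)}-1\big)^{n-1}.
\]
The exponents are $0,\mu,\dots,(n-1)\mu$, and~$z$ has $(n-1)(L+1)$ zeros on the segment $[\zeta_0,\zeta_1]$. The set~$K$ is a segment of length $(n-1)|\mu|$ perpendicular to $\zeta_1-\zeta_0$. The width of~$C$ in the direction of $\zeta_1-\zeta_0$ equals $|\zeta_1-\zeta_0|$. Hence
\[
2V(C,K)=(n-1)|\mu||\zeta_1-\zeta_0|=2\pi(n-1)L,
\]
and both sides of~\eqref{eq:main} equal $(n-1)(L+1)$.
\end{example}

\begin{example}[discs]
Let~$C$ be any closed disc of radius~$R$, and let $\rho:=\max_k|\mu_k|$. Theorem~\ref{thm:convex} gives
\begin{equation}\label{eq:disc}
Z(C)\le n-1+\frac{\per(K)}{2\pi}R\le n-1+\rho R .
\end{equation}
When all the exponents occur in~$z$, the coefficient $\per(K)/(2\pi)$ is the exact asymptotic density~\cite{polya}. If the exponents are the $n$th roots of unity, this density is $(n/\pi)\sin(\pi/n)$, which tends to~$1$. So, among bounds of the form $c_1(n-1)+c_2\rho R$ with absolute constants, such as those in~\cite{tijdeman,voorhoeve}, the bound~\eqref{eq:disc} has the least possible values of both~$c_1$ and~$c_2$.
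\end{example}

\begin{remark}
Take $z=m$ and $C=[0,T]$, and let $\omega_{\max}$ be the largest imaginary part of an eigenvalue of~$A$. Then $V(C,K)=\omega_{\max}T$, so
\begin{equation}\label{eq:upper}
N(T)\le n-1+\frac{\omega_{\max}}{\pi}T .
\end{equation}
For a real spectrum this is $N(T)\le n-1$. This special case of Theorem~\ref{thm:convex} is not new, as it follows from~\eqref{eq:voor}.

For a general set~$C$, suppose that~$K$ has $k\ge3$ vertices. One can enclose~$C$ in a polygon with at most~$k$ sides and the same mixed area, and apply~\eqref{eq:voor} to each side. This gives~\eqref{eq:main} with $k(n-1)/2$ in place of $n-1$, a term that is quadratic in~$n$ when the exponents are in convex position.
\end{remark}

\subsection{A lower bound for every horizon}
We now turn to the question of~\cite{dom}: how few switchings can there be? If~$A$ has a real eigenvalue, then some switching function is a real exponential and never changes sign. A lower bound that holds for all~$p$ therefore requires the following.

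\begin{assumption}\label{ass:osc}
The matrix~$A$ has no real eigenvalues. Thus $n=2d$, and the eigenvalues of~$-A$, listed with multiplicity, are $\mu_1,\bar\mu_1,\dots,\mu_d,\bar\mu_d$, where $\omega_k:=\imag\mu_k$ satisfy $0<\omega_1\le\dots\le\omega_d$.
\end{assumption}

Let $a_k:=\lfloor\log_2(\omega_k/\omega_1)\rfloor$ be the octave of the $k$th mode, and define
\[
S_0:=\sum_{k=1}^d\frac{\omega_1}{\omega_k},\qquad S:=\sum_{k=1}^d2^{-a_k}.
\]
Then $S_0\le S<2S_0$ and $S\le d$.

\begin{theorem}\label{thm:lower}
Let $(A,b)$ be controllable and let Assumption~\ref{ass:osc} hold. Then, for every $p\ne0$ and every $T>0$,
\begin{equation}\label{eq:lower}
N(T)\ge\frac{\omega_1}{\pi}T-S .
\end{equation}
\end{theorem}

Inserting~\eqref{eq:voor} into the mean motion argument of~\cite{dom} leads to the error~$d$ in place of~$S$. The point of Theorem~\ref{thm:lower} is that a fast mode contributes only in proportion to its period. The slope $\omega_1/\pi$ is the one in the Sturm--Hurwitz theorem and its asymptotic extension in~\cite{en}. Sums of reciprocal frequencies appear in the bound of~\cite{ko} for a single zero-free interval of a trigonometric polynomial.

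The proof removes the modes one octave at a time, doubling the sampling step at each stage. Hurwitz matrices were used on dyadic grids in a related way by Goodman and Micchelli~\cite{gm}.

\begin{IEEEproof}
Put $h_a:=2^{-a}\pi/\omega_1$ and $r:=a_d+1$. For $a=0,\dots,r-1$, let~$I_a$ be the set of indices $k\ge2$ with $a_k=a$, and let $d_a:=|I_a|$. Define
\[
q^a(x):=\prod_{k\in I_a}(x-e^{\mu_kh_{a+1}})(x-e^{\bar\mu_kh_{a+1}})=\sum_{j=0}^{2d_a}q^a_jx^j .
\]
This polynomial is real and monic. For $k\in I_a$ we have $\omega_kh_{a+1}\in[\pi/2,\pi)$, so its zeros lie in $\real x\le0$.

Set $f_r:=m$ and, for $a=r-1,\dots,0$,
\begin{equation}\label{eq:filter}
f_a(t):=\sum_{j=0}^{2d_a}q^a_j\,f_{a+1}(t+jh_{a+1}).
\end{equation}
On the finite-dimensional solution space of~\eqref{eq:ode}, the shift by~$h$ is $e^{hD}$, and $e^{hD}-e^{h\mu}$ is the product of $D-\mu$ and an entire function of~$D$. Therefore
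\[
f_0=U(D)\prod_{k=2}^d(D-\mu_k)(D-\bar\mu_k)\,m
\]
for some entire function~$U$. It follows that $(D-\mu_1)(D-\bar\mu_1)f_0=0$, and hence
\begin{equation}\label{eq:alt}
f_0(t+h_0)=-e^{h_0\real\mu_1}f_0(t).
\end{equation}

Let $J:=\lceil T/h_0-S\rceil$. We must show that $N(T)\ge J$, and may assume $J\ge1$. Put
\[
\ell_a:=Jh_0+\sum_{c=0}^{a-1}d_ch_c,\qquad a=0,\dots,r .
\]
Each~$\ell_a$ is an integer multiple of~$h_a$, and
\[
\ell_r=(J+S-1)h_0<T .
\]
Since the zeros of~$m$ are isolated, there is $t_0\in(0,T-\ell_r)$ such that $m(t_0+jh_r)\ne0$ for $j=0,\dots,\ell_r/h_r$. Consider the vectors of samples
\[
y^a:=\big(f_a(t_0+jh_a)\big)_{j=0}^{\ell_a/h_a}.
\]
All the entries of~$y^r$ are nonzero, and $\var(y^r)\le N(T)$.

We have $\ell_{a+1}/h_{a+1}=2\ell_a/h_a+2d_a$, and~\eqref{eq:filter} reads
\[
y^a_i=\sum_{j=0}^{2d_a}q^a_j\,y^{a+1}_{2i+j}.
\]
By Proposition~\ref{prop:hurwitz}, the linear map given by this formula does not increase $\var$. It is also onto, because its $i$th component contains the entry with index $2i+2d_a$ with coefficient one, and no later entry. Composing these maps gives $y^0=Hy^r$, where~$H$ is onto and $\var(Hy)\le\var(y)$ for all~$y$.

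If $f_0(t_0)\ne0$, then by~\eqref{eq:alt} the $J+1$ entries of~$y^0$ alternate in sign. Hence $\var(y^r)\ge J$.

If $f_0(t_0)=0$, then~\eqref{eq:alt} gives $y^0=0$. Choose~$w$ with $Hw=((-1)^j)_{j=0}^J$. For small $\varepsilon>0$, the vector $y^r+\varepsilon w$ has the same signs as~$y^r$, so
\[
\var(y^r)=\var(y^r+\varepsilon w)\ge\var(\varepsilon Hw)=J .
\]
In both cases $N(T)\ge J$.
\end{IEEEproof}

\begin{example}
Let $\omega_k=k$ for $k=1,\dots,d$, as for the first~$d$ modes of a string, and let the real parts be arbitrary. Each octave contributes at most~$1$ to~$S$, so
\[
N(T)\ge T/\pi-1-\log_2d .
\]
For $\omega_k=k^2$, as for a simply supported beam, we have $S<2S_0<\pi^2/3$. Then $N(T)>T/\pi-\pi^2/3$, however many modes are kept.
\end{example}

The next result shows that, for any list of frequencies, $S$ cannot be replaced by a number smaller than~$S_0$ unless the real parts are restricted.

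\begin{proposition}\label{prop:sharp}
Fix $0<\omega_1\le\dots\le\omega_d$, an integer $\nu\ge0$, and
\[
0<T<(\nu+S_0)\pi/\omega_1 .
\]
Then there are a controllable pair satisfying Assumption~\ref{ass:osc} with these frequencies, and a time-optimal control of duration~$T$ for it, with at most~$\nu$ switchings.
\end{proposition}

\begin{IEEEproof}
Choose $0=t_0<t_1<\dots<t_d=T$ such that $t_1<(\nu+1)\pi/\omega_1$ and $t_k-t_{k-1}<\pi/\omega_k$ for $k\ge2$. There are sinusoids $c_k(t)=\cos(\omega_kt+\phi_k)$ with the following properties: $c_1$ has at most~$\nu$ zeros in $[0,t_1]$, $c_1(t_1)>0$, and $c_k>0$ on $[t_{k-1},t_k]$ for $k\ge2$. Fix $\delta\in(0,t_1)$ such that $c_1>0$ on $[t_1-\delta,t_1]$.

Let $g_k(t):=\sum_{j=1}^{k-1}(t-t_j)$ and $g:=\max_kg_k$. For $t\in[0,T]$, the equality $g_k(t)=g(t)$ holds exactly when $t\in[t_{k-1},t_k]$. For $M>0$, put
\[
m(t):=\sum_{k=1}^de^{Mg_k(t)}c_k(t).
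\]
This is a real exponential polynomial with the distinct exponents $M(k-1)\pm i\omega_k$. By Section~\ref{sec:prelim}, it is a switching function of any controllable pair for which~$-A$ has these eigenvalues, and $\sign(m)$ is time-optimal on $[0,T]$.

Let $t\in[t_1-\delta,T]$. Then $c_k(t)>0$ whenever $g_k(t)=g(t)$. By compactness there is $\varepsilon>0$, independent of~$t$, such that $c_k(t)\ge\varepsilon$ whenever $g_k(t)\ge g(t)-\varepsilon$. Hence
\[
e^{-Mg(t)}m(t)\ge\varepsilon-de^{-M\varepsilon}>0
\]
for large~$M$. On $[0,t_1-\delta]$ we have $g_1=0$ and $g_k\le-\delta$ for $k\ge2$, so $m\to c_1$ in $C^1$ as $M\to\infty$. The zeros of~$c_1$ are simple. Therefore, for large~$M$, the function~$m$ has at most~$\nu$ zeros in $[0,T]$.
\end{IEEEproof}

If every ratio $\omega_k/\omega_1$ is a power of two, and in particular if all the frequencies are equal, then $S=S_0$ and the constant in~\eqref{eq:lower} is exactly optimal.

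\section{Discussion}\label{sec:disc}
We showed that the relation between mean motion and the zeros of the switching function has a sharp finite form. Around a convex polygon, an exponential polynomial of order~$n$ gains at most $n-1$ full turns over its fastest mode. This bounds its zeros in any compact convex set by $n-1+V/\pi$. For systems without real eigenvalues, \eqref{eq:upper} and Theorem~\ref{thm:lower} show that every time-optimal control of duration~$T$ satisfies
\[
\frac{\omega_1}{\pi}T-2\sum_{k=1}^d\frac{\omega_1}{\omega_k}<N(T)\le\frac{\omega_d}{\pi}T+n-1 .
\]
These bounds are uniform in the adjoint vector. For a particular generic adjoint vector and $T\to\infty$, the rate given in~\cite{dom} can be larger than $\omega_1/\pi$.

We have determined the optimal additive constant in~\eqref{eq:lower} only within a factor of two, except when $S=S_0$. Proposition~\ref{prop:sharp} suggests that it always equals~$S_0$, that is,
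\[
T\le\frac{\pi}{\omega_1}N(T)+\sum_{k=1}^d\frac{\pi}{\omega_k},
\]
but we have no proof of this. It would also be of interest to describe all the cases of equality in Theorem~\ref{thm:convex}.

\section*{Appendix: proof of Proposition~\ref{prop:hurwitz}}
The function $\var$ is lower semicontinuous. Replacing $q(x)$ by $q(x+\varepsilon)$ and letting $\varepsilon\downarrow0$, we may therefore assume that the zeros of~$q$ lie in $\real x<0$. All its coefficients are then positive. We use induction on~$L$. For $L=0$, the vector~$v$ is a positive multiple of a subsequence of~$y$.

Let $L\ge1$. We perform one step of Routh's algorithm. Write $q=F+E$, where~$F$ contains the terms whose degree has the parity of~$L$, and~$E$ contains the others. Put $c:=q_L/q_{L-1}>0$, and consider
\[
q(x)-sxE(x),\qquad 0\le s\le c .
\]
On the imaginary axis, one of $F-sxE$ and~$E$ is real and the other is purely imaginary. A zero on this axis would thus be a common zero of~$F$ and~$E$, and hence a zero of~$q$. So there is no such zero. For $s<c$ the degree is~$L$, and by continuity all the zeros stay in $\real x<0$. Passing to the limit, $\tilde q:=q-cxE$ has degree $L-1$, leading coefficient $q_{L-1}>0$, and all its zeros in $\real x<0$.

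For $j=0,\dots,2J+L-1$, define
\[
\tilde y_j:=\begin{cases}y_j+cy_{j+1},& j\equiv L-1\pmod 2,\\ y_j,&\text{otherwise.}\end{cases}
\]
The number $y_j+cy_{j+1}$ is zero, or has the sign of~$y_j$, or has the sign of $y_{j+1}$. Putting it in place of~$y_j$ therefore creates no sign change, and neither does deleting the last entry of~$y$. Thus $\var(\tilde y)\le\var(y)$.

The terms of~$\tilde q$ whose degree has the parity of $L-1$ are those of~$E$, and $q=\tilde q+cxE$. Hence
\[
v_i=\sum_{j=0}^{L-1}\tilde q_j\,\tilde y_{2i+j}.
\]
The induction hypothesis gives $\var(v)\le\var(\tilde y)\le\var(y)$.

\end{document}
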